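# Degree Limits for Plug-and-Play Interconnection of Heterogeneous Systems in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized dissipativity conditions for discrete-time systems without feedthrough cap the weighted degree of every node. We ask how much degree a subsystem can carry when controller and certificate are both free, and whether the answer depends on that subsystem alone. We consider a finite library of linear subsystems with a scalar port and a scalar control input of relative degree one. Stability is required to be exponential in the maximum norm, uniformly over graphs. Controllers do not know the graph and are differentiable at the origin, but may be nonlinear, dynamic and time-varying. For generic libraries with at most one unstable zero per type, we find the feasible degrees in closed form. The limit is not local: adding a first-order type to the library can reduce it by an arbitrarily large factor. Every feasible choice of degrees is achieved by periodic linear controllers that are dissipative with respect to filtered port signals. We illustrate the result on sampled models of DC microgrids.

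## I. Introduction

Dissipativity [2] reduces the stability of a network to properties of its parts. It is one of several routes to *plug-and-play* conditions, which each subsystem checks without knowing the network it will join [3]–[5].

In discrete time (DT), such conditions come with a restriction. Martinelli, Aboudonia and Lygeros [1] observe that a system without feedthrough needs a positive input weight $R$ in its $(Q,S,R)$ supply rate. Their four decentralized conditions for Laplacian coupling all require $R_i\prec I/(2d_i)$, where $d_i$ is the weighted degree of node $i$. Each subsystem is thus assigned a largest degree, computed from its own model. The conditions are only sufficient, which raises two questions. What is the true limit? Is it a property of the individual subsystem?

Earlier work addresses neighbouring problems. Peng and Liu [6] quantify what a distributed certificate loses through missing information, for given dynamics. Fixed modes [7] decide time-invariant decentralized stabilizability of one known network, and time-varying feedback can remove some of them [8]. Scale fragility has been established for specific consensus protocols [9]. For identical linear nodes and controllers, a network decouples into a one-parameter family of loops. Periodic control is known to remove the obstruction that finite unstable zeros pose to the gain margin of a loop [10], though not the one due to strict causality [11]. Heterogeneous networks do not decouple, and we know of no exact degree limit for them that covers time-varying controllers.

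We study subsystems with a scalar port and a scalar control input of relative degree one (Assumption 1). Stability is measured in the maximum norm, uniformly over graphs. The contributions are as follows.

(i) We give local limits that no decentralized controller can exceed, even with knowledge of the graph.

(ii) For controllers that do not know the graph and are differentiable at the origin, we prove a stronger limit. It involves the other subsystem types through a single ratio.

(iii) We show that this limit is exact for generic libraries (Assumption 2) with at most one unstable zero per type. It is achieved by imposing a condition of [1] on filtered signals. With more zeros, our necessary and sufficient inequalities differ by a factor of at most three.

(iv) We exhibit two types that each tolerate every degree below one, but together tolerate only an arbitrarily small common degree.

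Section II introduces the model and proves (i). Section III constructs the controllers, and Section IV proves (ii)–(iv). Section V treats microgrids. The Appendixes contain a polynomial inequality and a graph construction.

*Notation.* Signals are sequences indexed by $t\ge0$, and $e_t$ is the unit pulse at time $t$. Causal linear maps are lower triangular matrices $F(t,s)$, with induced $\ell_2$ norm $\|F\|$. A *periodic filter* is a real, banded, lower triangular matrix with $F(t+T,s+T)=F(t,s)$ for some $T$. We write $\mathbb D_r=\{\omega\in\mathbb C:|\omega|<r\}$ and
$$\Lambda_z y=\sum_{t\ge0}z^{-t}y(t),\qquad k\oplus r=\frac{k+r}{1+kr}.$$
The letter $c$ denotes constants that may change from line to line.

## II. Degree Limits for DT Subsystems

### A. Networks and Designs

A *library* is a finite set of types $p$. Each type consists of a *rating* $\bar d_p>0$ and a system
$$x^+=A_px+B_pv+G_pu,\qquad y=C_px, \tag{1}$$
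with scalar control $v$ and scalar port $(u,y)$. We drop the index $p$ when one type is considered.

A network is a finite undirected graph with weights $a_{ij}=a_{ji}\ge0$, a type $p(i)$ at each node, and the coupling
$$u_i=\sum_j a_{ij}(y_j-y_i). \tag{2}$$
It is *admissible* if $d_i=\sum_ja_{ij}\le\bar d_{p(i)}$ for all $i$.

**Definition 1.** A *decentralized design* equips each admissible network with controllers $v_i(t)=\mu_{i,t}(x_i(0),\dots,x_i(t))$, where $\mu_{i,t}(0)=0$.

The design is *plug-and-play* if each $\mu_{i,t}$ is differentiable at the origin and is determined by $t$, $p(i)$, $d_i$ and the library.

The design is *stabilizing* if there are $M$ and $\rho\in(0,1)$ such that all trajectories of all admissible networks satisfy
$$\max_i\|x_i(t)\|\le M\rho^t\max_i\|x_i(0)\|. \tag{3}$$

Bounds of this kind are the usual way to exclude transients that grow with network size [12]. They also fit the framework of [1]. Define
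$$w_i=y_i+u_i/\bar d_{p(i)}.$$
Then (2) reads $w=Py$, where $P$ is nonnegative and row-stochastic, and $\bar d_{p(i)}P_{ij}$ is symmetric in $i,j$. Moreover,
$$\frac{\bar d}{2}\,(w^2-y^2)=yu+\frac{u^2}{2\bar d}. \tag{4}$$
Hence the condition
$$Q<0,\qquad S=\tfrac12,\qquad 0<R<\frac1{2\bar d}, \tag{5}$$
which is the first condition of [1, Thm. 2] with $\alpha=1$, makes the gain from $w$ to $y$ less than one. Since each $w_i$ is an average of outputs, this is a contraction property in the maximum norm over nodes.

### B. Invariants of the Port

**Assumption 1.** For every type, $G\ne0$, $CB\ne0$, and $(A,B)$ is stabilizable. No invariant zero of $(A,B,C)$ lies on the unit circle, and those outside it are simple.

This assumption holds throughout. Let $\mathcal Z_p$ be the set of zeros outside the unit circle, which we call unstable.

The first invariant is
$$\kappa_p=\bar d_p\,C_pG_p.$$
We call it the *Courant number*, by analogy with [13]. A pulse in $w$ that reaches a subsystem at rest appears in $y$ one step later with gain $\kappa_p$, before the controller can react.

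For the second invariant, complete $y$ to state coordinates $(y,\zeta)$ in which $v$ does not enter the update of $\zeta$. Then
$$\zeta^+=Z\zeta+Z_yy+Z_uu,$$
and the eigenvalues of $Z$ are the zeros. For $z\in\mathcal Z_p$, the associated left eigenvector does not annihilate $Z_y$, by stabilizability. After scaling, it gives a coordinate $\eta_z$ with
$$\eta_z^+=z\eta_z-y+b_zu. \tag{6}$$
Multiplying by $z^{-t}$ and summing shows that every bounded trajectory satisfies
$$z\eta_z(0)=(1+\bar d b_z)\Lambda_zy-\bar d b_z\Lambda_zw. \tag{7}$$
The gain from $w$ to $y$ at the frequency $z$ is therefore fixed at
$$f_z=\frac{\bar d b_z}{1+\bar d b_z},$$
with $f_z=\infty$ if the denominator vanishes.

The following generic property is needed only for the sufficiency results.

**Assumption 2.** The sets $\mathcal Z_p$ are pairwise disjoint. Within each type, the numbers $b_z$ are nonzero and distinct.

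### C. Necessary Conditions for Arbitrary Controllers

Undirected networks can imitate a one-way chain. The next lemma is proved in Appendix B.

**Lemma 1.** Let a stabilizing decentralized design be given. For any types $p_0,\dots,p_\ell$ and any state $x^0$ of type $p_0$, the corresponding systems (1) have trajectories such that:

1. $x_0(0)=x^0$ and $u_0=0$;
2. for $i\ge1$, $w_i=y_{i-1}$, and $x_i(t)$ and $v_i(t)$ vanish for $t<i$;
3. $\|x_i(t)\|\le M\rho^t\|x^0\|$;
4. if all $\kappa_{p_i}$ vanish, then $y_i(t)=0$ for $t<2i$.

If the design is plug-and-play and linear, system $i$ runs the controller assigned to type $p_i$ and degree $\bar d_{p_i}$.

**Proposition 1.** If a stabilizing decentralized design exists, then every type satisfies $|\kappa_p|<1$ and $|zf_z|<1$ for all $z\in\mathcal Z_p$. If $\kappa_p=0$, then also $|zf_z|<1/|z|$.

*Proof.* Apply Lemma 1 with all types equal to $p$. Item 2 gives $y_i(i)=\kappa_p y_{i-1}(i-1)$, so $y_\ell(\ell)=\kappa_p^\ell Cx^0$. Choosing $Cx^0\ne0$ and letting $\ell\to\infty$ gives $|\kappa_p|\le\rho$.

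Next choose $x^0$ with $\eta_z(x^0)\ne0$. By (7), $\Lambda_zy_0=z\eta_z(x^0)\neq0$ and
$$(1+\bar db_z)\Lambda_zy_i=\bar db_z\Lambda_zy_{i-1},\qquad i\ge1.$$
The case $i=1$ rules out $1+\bar db_z=0$. Hence
$$\Lambda_zy_\ell=f_z^\ell\,z\eta_z(x^0). \tag{8}$$
Items 2 and 3 give $|\Lambda_zy_\ell|\le c(\rho/|z|)^\ell$, so $|zf_z|\le\rho$. If $\kappa_p=0$, item 4 replaces the exponent $\ell$ in this bound by $2\ell$. ∎

## III. Dissipative Control with a Common Filter

A filter applied at every node commutes with the coupling (2). We may therefore impose (5) on filtered port signals and treat the filter as a design variable.

### A. From Port Maps to Controllers

**Lemma 2.** Let all $f_z$ be finite. Suppose that, for each type, there is a strictly lower triangular periodic filter $F_p$ with
$$F_p(t+1,t)=\kappa_p\quad(t\ge0),\qquad \Lambda_zF_p=f_z\Lambda_z\quad(z\in\mathcal Z_p). \tag{9}$$
Suppose also that $\|U^{-1}F_pU\|<1$ for all $p$, where $U$ and $U^{-1}$ are periodic filters.

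Then there is a stabilizing plug-and-play design with one finite-dimensional linear periodic controller per type. It also satisfies (3) with the Euclidean norm of the network state in place of the maximum norm. Moreover, for some $Q,R$ satisfying (5), each controlled subsystem started from rest obeys
$$\sum_{t=0}^{t_1}\big(Q\tilde y^2+\tilde y\tilde u+R\tilde u^2\big)\ge0\quad\text{for all }t_1, \tag{10}$$
where $\tilde y=U^{-1}y$ and $\tilde u=U^{-1}u$.

*Proof.* With $\bar A=A-\bar dGC$, system (1) becomes $x^+=\bar Ax+Bv+\bar dGw$. An uncontrollable unstable mode of $(\bar A,B)$ would be a zero $z$ with $1+\bar db_z=0$. Hence some $K$ makes $\bar A+BK$ Schur stable. Since $G\neq0$, the controller can recover $w(0),\dots,w(t-1)$ at time $t$.

Define a reference state $x^r=(y^r,\zeta^r)$ as follows. Put $y^r=F_pw$, and let $\zeta^r$ solve the $\zeta$-equation from rest, with inputs $y^r$ and $\bar d(w-y^r)$. For $w=e_s$, its unstable components are
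$$\eta_z^r(t)=-(1+\bar db_z)\,z^{t-1}\sum_{\tau<t}z^{-\tau}\big((F_p-f_z)e_s\big)(\tau).$$
By (9), these vanish once $t-s$ exceeds the bandwidth of $F_p$. The other components have stable dynamics. Thus $x^r$ is the output of a stable, finite-dimensional, periodic system driven by past values of $w$.

Define $v^r$ by
$$y^r(t+1)=C\bar Ax^r(t)+CBv^r(t)+\kappa_pw(t).$$
By (9), $w(t)$ cancels, so $v^r(t)$ also uses only past values. Apply $v=v^r+K(x-x^r)$. The error $x-x^r$ then evolves under $\bar A+BK$. In a network, $y_i=F_{p(i)}w_i+\phi_i$, where $|\phi_i(t)|\le c\rho_0^t\|x_i(0)\|$ and $\rho_0<1$.

Let $W_p=U^{-1}F_pU$. These matrices are banded and bounded. We can therefore choose $\rho\in(\rho_0,1)$ so that the matrices with entries $\rho^{s-t}W_p(t,s)$ have norm at most some $\delta<1$. Set
$$\|y\|_*^2=\sum_{t\le t_1}\rho^{-2t}|(U^{-1}y)(t)|^2.$$
By causality,
$$\|y_i\|_*\le\delta\sum_jP_{ij}\|y_j\|_*+c\|x_i(0)\|.$$
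The matrix $P$ is nonexpansive in the maximum norm. By Jensen's inequality and symmetry, it is also nonexpansive in the Euclidean norm weighted by the ratings. In either norm, the vector $(\|y_i\|_*)_i$ is thus bounded by a constant times the initial state, independently of $t_1$ and of the network. Hence $y$ and $w$ decay like $\rho^t$, and so does $x$, after increasing $\rho<1$ if necessary.

Finally, from rest and on any finite horizon, $\|\tilde y\|\le\|W_p\|\,\|\tilde w\|$ with $\tilde w=U^{-1}w$. Therefore $\|\tilde w\|^2-\|\tilde y\|^2\ge\varepsilon(\|\tilde y\|^2+\|\tilde u\|^2)$ for some small $\varepsilon>0$. Identity (4) gives (10). ∎

### B. Construction of the Filter

Define
$$\bar\kappa=\max_p|\kappa_p|,\qquad k_p=|\kappa_p|/\bar\kappa\in[0,1].$$
If all $\kappa_p$ vanish, set $\bar\kappa=1/2$ instead.

Using periodicity to move zeros is an idea of [10]. Here one change of variables has to serve all types at once.

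**Lemma 3.** Let Assumption 2 hold and $\bar\kappa<1$. Suppose that, for each type, there is a real rational function $\varphi_p$, bounded by one on $\mathbb D_1$, with
$$\varphi_p(0)=0,\qquad\varphi_p'(0)=\kappa_p/\bar\kappa,\qquad f_z\in\varphi_p(\mathbb D_{1/|z|})\quad(z\in\mathcal Z_p).$$
Then the hypotheses of Lemma 2 can be met.

*Proof.* The sets $\varphi_p(\mathbb D_{1/|z|})$ are open, so they still contain $f_z/\theta$ for some common $\theta\in(\bar\kappa,1)$. Put $\gamma=\bar\kappa/\theta<1$. Expand $\theta\varphi_p(\omega)=\sum_{n\ge1}h_n\omega^n$, so that $|h_n|\le1$ and $\gamma h_1=\kappa_p$. Let
$$\Omega_p=\{(z,\omega):z\in\mathcal Z_p,\ |z\omega|<1,\ \theta\varphi_p(\omega)=f_z\}.$$
This set is finite and closed under conjugation. By Assumption 2, its elements have distinct nonzero values of $\omega$.

Take a large period $T$ for which the numbers $z^T$, over all unstable zeros in the library, are distinct. Every sufficiently large prime has this property.

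*Step 1: contractive models.* Define a $T$-periodic filter by
$$W_pe_s=\sum_{s<t<T}h_{t-s}e_t+\sum_{j=0}^{|\Omega_p|}\varepsilon_{js}e_{T+j},\qquad0\le s<T.$$
Set $\varepsilon_{0,T-1}=h_1\gamma^T$, and $\varepsilon_{0s}=0$ for other $s$. The remaining coefficients solve the Vandermonde systems
$$\sum_{j=0}^{|\Omega_p|}\varepsilon_{js}\omega^j=z^T\sum_{t\ge T}h_{t-s}\omega^t,\qquad(z,\omega)\in\Omega_p. \tag{11}$$
The solutions are unique, and hence real by conjugation symmetry.

The system matrix in (11) does not depend on $T$, and the right-hand side has modulus at most $|z\omega|^T/(1-|\omega|)$. So all $\varepsilon_{js}$ are exponentially small in $T$, and their contribution to $\|W_p\|$ tends to zero. The rest of $W_p$ is block diagonal, with Toeplitz blocks of norm at most $\theta$. Thus $\|W_p\|<1$ for large $T$.

For $(z,\omega)\in\Omega_p$, consider the row vector with entry $z^{-jT}\omega^t$ at time $jT+t$, where $0\le t<T$. By (11), it is a left eigenvector of $W_p$ with eigenvalue $f_z$. Let $\Lambda_z'$ be the average of these vectors over the values of $\omega$ paired with $z$. Then $\Lambda'_zW_p=f_z\Lambda'_z$ and $\Lambda'_ze_0=1$.

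*Step 2: a common change of variables.* Let $m$ be the total number of unstable zeros. Define a $T$-periodic filter by $Ue_0=e_0$ and
$$Ue_s=\gamma^se_s+\sum_{j=1}^m\nu_{js}e_{jT},\qquad0<s<T.$$
Choose the $\nu_{js}$ so that $\Lambda_zUe_s=\Lambda_z'e_s$ for every unstable zero. These are Vandermonde systems in the distinct numbers $z^{-T}$, and their solutions are again real. By periodicity, $\Lambda_zU=\Lambda'_z$.

Write $U=D+E$ with $D$ diagonal. The range of $E$ is supported on multiples of $T$, and $E$ annihilates such signals. Hence $U^{-1}=(I-D^{-1}E)D^{-1}$ is a periodic filter.

Set $F_p=UW_pU^{-1}$. Then $\Lambda_zF_p=f_z\Lambda_z$ for $z\in\mathcal Z_p$. The entry $F_p(t+1,t)$ equals $\gamma h_1$ inside a period, and $h_1\gamma^T/\gamma^{T-1}$ across its end. Both equal $\kappa_p$. ∎

## IV. Interconnection of Heterogeneous DT Systems

### A. The Effect of the Other Types

Lemma 3 rescales all Courant numbers by the same factor. One might hope that a better design could rescale each type separately. The next result rules this out.

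**Theorem 1.** Under Assumption 1, a stabilizing plug-and-play design exists only if
$$|\kappa_p|<1\qquad\text{and}\qquad|zf_z|<k_p\oplus\frac1{|z|}\quad(z\in\mathcal Z_p) \tag{12}$$
for every type $p$.

*Proof.* Fix $p$ and $z$, and put $k=k_p$ and $r=1/|z|$. Proposition 1 gives the first inequality, and also the second when $k\in\{0,1\}$. Assume $0<k<1$, and choose a type $q$ with $|\kappa_q|=\bar\kappa$.

Differentiating the map $x(0)\mapsto x(t)$ at the origin shows that the linearized controllers also satisfy (3). We may therefore assume that the design is linear. Let $F_p$ and $F_q$ be the maps from $w$ to $y$ of the two controlled types, from rest and at their rated degrees. They are strictly lower triangular, with constant first subdiagonals $\kappa_p$ and $\kappa_q$.

Fix $x^0$ with $\eta_z(x^0)\neq0$. For $\sigma\in\{0,1\}^\ell$, apply Lemma 1 with $p_0=p$, and with $p_i=p$ if $\sigma_i=1$ and $p_i=q$ otherwise. The signal $y_0$ does not depend on $\sigma$. The last output $y^\sigma$ satisfies $|y^\sigma(t)|\le c\rho^t$ and
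$$y^\sigma(\ell+j)=\sum_{0\le t_0<\dots<t_\ell=\ell+j}y_0(t_0)\prod_{i=1}^\ell F_{p_i}(t_i,t_{i-1}). \tag{13}$$

In each term, at most $j$ of the increments $t_i-t_{i-1}$ exceed one. Every other factor in the product equals $\kappa_{p_i}$. Write $|\sigma|=\sum_i\sigma_i$ and note that
$$\prod_{i=1}^\ell\kappa_{p_i}=\kappa_q^\ell(\kappa_p/\kappa_q)^{|\sigma|}.$$
After division by this product, each term depends on at most $j$ coordinates of $\sigma$. Hence $y^\sigma(\ell+j)$ equals $(\kappa_p/\kappa_q)^{|\sigma|}$ times a multilinear polynomial in $\sigma$ of degree at most $j$.

We now apply the symmetrization of Minsky and Papert [14]. Over all $\sigma$ with $|\sigma|=m$, a monomial of degree $n$ has average $\binom mn/\binom\ell n$, a polynomial of degree $n$ in $m$. So the average of (13) is $(\kappa_p/\kappa_q)^m\pi_j(m)$, where $\deg\pi_j\le j$ and
$$k^m|\pi_j(m)|\le c\rho^{\ell+j},\qquad m=0,\dots,\ell.$$

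For $m=\ell$ there is only the chain $\sigma=\mathbf 1$, made entirely of type $p$. Lemma 4 in Appendix A gives
$$r^j|y^{\mathbf 1}(\ell+j)|\le c\sqrt{\ell+1}\,(k\oplus r)^\ell\rho^{\ell+j},$$
with $c$ independent of $j$ and $\ell$. Summing over $j\ge0$ and using (8),
$$|zf_z|^\ell\le c\sqrt{\ell+1}\,\big(\rho\,(k\oplus r)\big)^\ell.$$
Letting $\ell\to\infty$ yields $|zf_z|\le\rho\,(k\oplus r)$. ∎

### B. Necessary and Sufficient Conditions

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that each type has at least one of the following properties:

- (a) it has at most one unstable zero or, more generally, its gains $f_z$ are real and of one sign;
- (b) $k_p\in\{0,1\}$.

Then the following are equivalent.

1. A stabilizing plug-and-play design exists.
2. Every type satisfies (12).
3. A stabilizing design exists with one linear periodic controller per type, satisfying the filtered dissipation inequality (10) under condition (5).

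If some types have neither property, statement 2 still implies statement 3 when, for those types, the bound on $|zf_z|$ in (12) is divided by three.

*Proof.* The implication 3 ⇒ 1 is immediate, and 1 ⇒ 2 is Theorem 1. For 2 ⇒ 3, by Lemmas 2 and 3 it suffices to find the functions $\varphi_p$. Put $\hat k=\kappa_p/\bar\kappa$, $k=|\hat k|$ and $r=1/|z|$. For a sign $\varsigma=\pm1$, take
$$\varphi_p(\omega)=\omega\,\frac{\hat k+\varsigma\omega}{1+\varsigma\hat k\omega}.$$
This function is bounded by one on $\mathbb D_1$ and has the required value and derivative at zero.

In case (a), let $\varsigma$ be the sign of the gains. At $\omega=\varsigma\,\mathrm{sgn}(\hat k)\,s$, with $\mathrm{sgn}\,0=1$, the function equals $\varsigma s\,(k\oplus s)$. As $s$ ranges over $[0,r)$, it takes every value of that sign with modulus below $r\,(k\oplus r)$. By (12), this includes $f_z$.

In case (b), $\varphi_p$ is $\pm\omega$ or $\pm\omega^2$. The image of $\mathbb D_r$ is then the full disc of radius $r\,(k\oplus r)$.

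For the last assertion, take $\varsigma=1$. Since
$$\tfrac13(k\oplus r)\le\tfrac13(k+r)\le\max\{r,\,k-r\},$$
either $|f_z|<r^2$ or $|f_z|<r(k-r)$. In the first case, the preimages of $f_z$ solve $\omega^2+\hat k(1-f_z)\omega-f_z=0$. Their product has modulus below $r^2$, so one lies in $\mathbb D_r$. In the second case, $|\varphi_p|\ge r(k-r)/(1-kr)>|f_z|$ on $|\omega|=r$, and Rouché's theorem gives a preimage in $\mathbb D_r$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $k_p\in\{0,1\}$ for every type with an unstable zero. Then (12) is necessary and sufficient for the existence of any stabilizing decentralized design, including discontinuous designs that know the graph. In particular, this applies to a library with a single type.

*Proof.* Combine Proposition 1 and Theorem 2. ∎

**Corollary 2.** For $0<\epsilon\le1/3$, consider the types
$$\begin{aligned}
\text{type 1:}\quad&y^+=\epsilon u+v,\qquad\eta^+=\epsilon^{-1}\eta-y+\epsilon u,\\
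\text{type 2:}\quad&y^+=u+v.
\end{aligned}$$
Each type alone admits a stabilizing plug-and-play design for every rating $\bar d<1$. Together, with a common rating $\bar d$, they admit one if and only if
$$\bar d<\frac{2\epsilon}{1-\epsilon^2}.$$

*Proof.* Here $\kappa_1=\epsilon\bar d$, $\kappa_2=\bar d$, $z=1/\epsilon$ and $zf_z=\bar d/(1+\epsilon\bar d)$. For type 1 alone, $k_1=1$. In the mixed library, $k_1=\epsilon$, and the bound in (12) becomes $2\epsilon/(1+\epsilon^2)$. Apply Theorem 2. ∎

### C. Discussion

*Role of time variation.* Suppose a time-invariant controller meets (5) without a filter. Write its transfer function from $w$ to $y$ as $\omega h(\omega)$, where $\omega$ is the delay variable. Then $|h|<1$ on the unit disc, $h(0)=\kappa_p$ and $h(1/z)=zf_z$. The Schwarz–Pick lemma requires
$$\left|\frac{zf_z-\kappa_p}{1-\kappa_pzf_z}\right|\le\frac1{|z|},$$
and hence $|zf_z|\le|\kappa_p|\oplus|z|^{-1}$. In the one-zero case of Theorem 2, time variation therefore brings exactly two improvements. It replaces $|\kappa_p|$ by $|\kappa_p|/\bar\kappa$, and it leaves only an upper bound on the modulus of $zf_z$.

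*Local tests.* Consider any rule that computes a rating from a subsystem's own model and guarantees a stabilizing plug-and-play design for every library. By Corollary 2, it gives one of the two types a rating of order $\epsilon$ or less. No such rule is within a constant factor of the single-type limits.

There is nevertheless a natural local test. In the setting of Theorem 2, the inequalities
$$|\kappa_p|<1,\qquad|zf_z|<|\kappa_p|\oplus|z|^{-1}$$
are sufficient, because $k_p\ge|\kappa_p|$. If the second is strictly reversed, then adding type 2 with a rating close to one violates (12).

*Role of the norm.* The collapse in Corollary 2 also occurs if (3) is stated in the Euclidean norm. The single-type designs remain valid by Lemma 2. For the mixed library, linearize as before and take a path on nodes $0,\dots,\ell+1$ with weights $\bar d/2$. Give both ends type 1, assign the inner types by $\sigma$, and perturb node 0.

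Expand $y_\ell(\ell+j)$ as a sum over walks. Each walk visits all $\ell$ inner nodes, and all but at most $j$ of them are visited once, with unit delay. The symmetrization and Lemma 4 therefore apply unchanged. For $\sigma=\mathbf 1$, (7) shows that $(\Lambda_zy_i)_i$ is a fixed nonzero multiple of the column of $(I-f_zP)^{-1}$ indexed by node 0. Since $0<f_z<1$, the entry of this column at node $\ell$ is at least $(f_z/2)^\ell$. It follows that $zf_z<2(\epsilon\oplus\epsilon)$, that is, $\bar d<4\epsilon/(1-3\epsilon^2)$.

*Size of the controllers.* The period and the constant $M$ depend on the library but not on the graph. In our construction they can be very large near the boundary of (12). The theorem locates the limit and makes no claim of good transient performance close to it.

## V. Application to Microgrids

As in [1], we discretize each generation unit with step $h$, holding both its control and its coupling current. The output is the voltage, and the weights are line conductances. The statements below concern this DT model, with each operating point treated as part of the type.

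### A. Buck Converters

For the unit in [1], the continuous-time transfer function from $v$ to $y$ is a positive multiple of $1/(s^2+\alpha_1s+\alpha_0)$, with $\alpha_0,\alpha_1>0$. Let $\psi$ be its impulse response. The sampled zero is
$$-\frac{\int_0^he^{-\alpha_1(h-s)}\psi(s)\,ds}{\int_0^h\psi(s)\,ds}.$$
It lies in $(-1,0)$ whenever $\psi>0$ on $(0,h)$, and in particular for small $h$.

By Corollary 1, a library of such units admits a stabilizing decentralized design exactly when all $|\kappa_p|<1$. With filter capacitance $C_f$, we have $CG=h/C_f+O(h^2)$. The limiting degree is thus asymptotically $C_f/h$, and no decentralized controller achieves (3) beyond it.

### B. Adding Boost Converters

Consider a lossless boost converter with source voltage $E$, control $\delta$ and constant power load $P_L$:
$$C_f\dot V=\delta I-P_L/V+I_G,\qquad L_f\dot I=E-\delta V.$$
Linearize at an equilibrium with $\bar V,\bar I>0$, and let $y,\iota,u$ be the deviations of $V,I,I_G$. The linearized stored energy $\mathcal E=C_f\bar Vy+L_f\bar I\iota$ satisfies
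$$\dot{\mathcal E}=s_0\mathcal E-\beta s_0C_f\bar Vy+\bar Vu,\qquad s_0=\frac E{L_f\bar I},\qquad\beta=1-\frac{P_L-E\bar I}{s_0C_f\bar V^2}.$$
Assume $0<\beta<1$, so that the node imports power. For small $h$, the sampled unit has one unstable zero, with
$$z=1+s_0h+O(h^2),\qquad b_z=\frac1{\beta s_0C_f}+O(h).$$

Take a library with this type and any number of buck types. Keep all Courant numbers fixed in $(0,1)$ as $h\to0$. Let $\kappa$ be that of the boost type, and $k=\kappa/\bar\kappa$. Then
$$zf_z=1+s_0h\Big(1-\frac\beta\kappa\Big)+O(h^2),\qquad k\oplus\frac1z=1-s_0h\,\frac{1-k}{1+k}+O(h^2).$$
By Theorem 2, for all small $h$ a stabilizing plug-and-play design exists if
$$\frac{2\kappa\bar\kappa}{\kappa+\bar\kappa}<\beta,$$
and does not exist if the inequality is strictly reversed. The quantity being limited is the harmonic mean of the unit's own Courant number and the largest one in the library.

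For example, let $\beta=1/2$. Boost units alone have the threshold $\kappa=1/2$. Admitting buck units with Courant number $0.9$ lowers it to $9/26\approx0.35$.

## VI. Conclusion

For the subsystems of Assumption 1 and uniform stability in the maximum norm, degree limits persist when controllers and certificates are unrestricted. For plug-and-play designs they also depend on the rest of the library, through its largest Courant number. Condition (12) is exact for generic libraries with at most one unstable zero per type. In that case, a condition of [1] loses nothing once a common periodic filter is allowed.

We have not determined the exact region for general configurations of several zeros, for vector ports, or in the Euclidean norm. It also remains open whether knowledge of the graph or nonsmooth feedback can improve on (12) when $0<k_p<1$.

## Appendix A. Weighted Polynomials

We need a restricted-range inequality in the spirit of [15]. We derive it from the discrete Laguerre basis.

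**Fact 1** (see, e.g., [16]). For $0<k<1$, define sequences $L_i$ by
$$\sum_{m\ge0}L_i(m)\xi^m=\frac{\sqrt{1-k^2}}{1-k\xi}\Big(\frac{\xi-k}{1-k\xi}\Big)^i.$$
Then $L_0,\dots,L_j$ form an orthonormal basis in $\ell_2$ of the space of sequences $k^m\pi(m)$, where $\pi$ is a polynomial of degree at most $j$.

**Lemma 4.** Let $0<k,r<1$. There is a constant $c$, depending only on $k$ and $r$, such that for all integers $j,\ell\ge0$ and all polynomials $\pi$ of degree at most $j$,
$$r^jk^\ell|\pi(\ell)|\le c\sqrt{\ell+1}\,(k\oplus r)^\ell\max_{m=0,\dots,\ell}k^m|\pi(m)|.$$

*Proof.* Put $s=k\oplus r\in(k,1)$ and $g(m)=k^m\pi(m)$. The identity
$$\Big|\frac{\xi-k}{1-k\xi}\Big|^2=1+\frac{(1-k^2)(|\xi|^2-1)}{|1-k\xi|^2}$$
shows that, on the circle $|\xi|=1/s$, the modulus of this fraction is largest at $\xi=1/s$. There it equals $(1-ks)/(s-k)=1/r$. Cauchy's estimate gives $|L_i(m)|\le c\,r^{-i}s^m$.

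The coefficients of $g$ in the basis of Fact 1 are bounded by $\|g\|$. Summing over $i\le j$ and then over $m\ge\ell$ gives
$$\|g\|_{[\ell,\infty)}\le\delta\|g\|,\qquad\delta=c\,r^{-j}s^\ell,$$
where the subscript restricts the $\ell_2$ norm to the indicated range.

If $\delta\le1/2$, then $\|g\|\le2\|g\|_{[0,\ell]}$, so $|g(\ell)|\le2\delta\|g\|_{[0,\ell]}$. If $\delta>1/2$, this last inequality is trivial. Bounding $\|g\|_{[0,\ell]}$ by $\sqrt{\ell+1}$ times the maximum completes the proof. ∎

## Appendix B. Proof of Lemma 1

For a large integer $n$, build a graph with levels $0,\dots,\ell$. Level $i$ has $n^{\ell+1-i}$ nodes of type $p_i$.

For $i\ge1$, join every node of level $i$ to every node of level $i-1$ with equal weights. Choose them so that each node of level $i$ has total weight $(1-n^{-1/2})\bar d_{p_i}$ towards level $i-1$. Each node of level $i-1$ then has total weight $O(1/n)$ towards level $i$. For large $n$, all degrees are below their ratings. Add an equally weighted complete graph within each level to make every degree equal to its rating.

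Start all nodes of level 0 at $x^0$, and all other nodes at zero. A node started at zero keeps zero state and control up to and including the first time its port input is nonzero. By induction, nodes in levels $i$ and above have zero state and control for $t<i$. If all Courant numbers vanish, the output of a node stays zero for one further step. The same induction then gives zero output for $t<2i$.

Now average the states and inputs over each level. The averages solve (1) and satisfy the bound in item 3. Edges within a level cancel in the average. Since all outputs are bounded, the averaged inputs satisfy
$$u_0=O(1/n),\qquad u_i=\bar d_{p_i}(y_{i-1}-y_i)+O(n^{-1/2})\quad(i\ge1).$$
The averaged controls are bounded because $B_{p_i}\ne0$. A diagonal argument gives a subsequence of $n$ along which all averages converge at every time. The limits satisfy items 1–4.

If the design is plug-and-play and linear, all nodes of a level use the same linear controller, which does not depend on $n$. Their averages obey that control law, and so do the limits. ∎
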